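# A Single Vote over Few Sub-Samples is not an Optimal Weak to Strong Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Høgsgaard, Larsen and Ritzert (ICML'23) proved that AdaBoost loses a logarithmic factor in sample complexity because it always shows the weak learner the whole training set. Running it on three sub-samples and taking a majority of majorities avoids the loss. We determine how much sub-sampling helps when the output must be a single weighted vote. Let the weak learner have advantage $\gamma$ and VC-dimension $d$. We prove that an algorithm which invokes it on at most $k$ distinct sub-samples of $m$ examples has error $\Omega\big(\frac{d}{\gamma^2m}(1+\frac1k\ln\frac{\gamma^2m}{d})\big)$. This holds for $k$ up to a constant times $1/\gamma$ and $d$ not too small, even with adaptive sub-samples, unlimited queries and arbitrary real weights. Averaging $k$ runs of AdaBoost matches the bound. For fixed $\gamma$, we also find the exact threshold: the logarithm can be removed if and only if $k>1+1/(2\gamma)$.

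## 1 Introduction

A boosting algorithm turns a weak learner, whose hypotheses are correct with probability $1/2+\gamma$, into an accurate classifier. AdaBoost (Freund and Schapire, 1997) does this by calling the weak learner on reweighted versions of the training set and returning a weighted vote of the answers. If the weak hypotheses come from a class of VC-dimension $d$, the best error achievable from $m$ samples with constant probability is $\Theta(d/(\gamma^2m))$ (Larsen and Ritzert, 2022).

Høgsgaard, Larsen and Ritzert (2023) showed that AdaBoost can be worse by a factor $\ln(\gamma^2m/d)$. Their bound covers algorithms that output a weighted vote and whose queries all have the same support, namely the full training set. Its size cannot be improved, since Høgsgaard (2026) proved a matching upper bound for AdaBoost. What remains is its scope. The three authors point out that their argument fails once queries are supported on sub-samples, and they ask whether sub-sampling can replace the second level of voting used by optimal algorithms.

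We determine how far the lower bound extends. Call an algorithm a *$k$-support booster* if its queries have at most $k$ distinct supports, and a *voting* booster if it outputs the sign of a linear combination of the answers. Our main result is that $k$ supports gain at most a factor $k$.

**Theorem 1.1.** *There is a universal constant $C$ such that the following holds. Suppose that $k\ge1$ and*
$$0<\gamma\le \frac1{Ck},\qquad d\ge Ck^2\ln(1/\gamma),\qquad Cd/\gamma^2\le m\le \exp(\exp(d/C)).\tag{1}$$
*For every $k$-support voting booster there are a distribution, a concept, and a $\gamma$-weak learner using a class of VC-dimension at most $d$, such that with probability at least $1/4$ the error of the booster on $m$ samples is*
$$\Omega\left(\frac{d}{\gamma^2m}\left(1+\frac{\ln(\gamma^2m/d)}{k}\right)\right).$$

For $k=1$ this recovers the bound and, up to constants, the parameter range of Høgsgaard et al. (2023). The theorem is tight throughout its range. Write $\operatorname{Ln}x=\max\{1,\ln x\}$.

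**Theorem 1.2.** *For all $k,d,m\ge1$ and $0<\gamma\le1/2$, there is a $k$-support voting booster with expected error*
$$O\left(\frac{d}{\gamma^2m}\left(1+\frac{\operatorname{Ln}(\gamma^2m/d)}{k}\right)\right).$$

The restriction $k=O(1/\gamma)$ in Theorem 1.1 is necessary. At a point that we can identify exactly, the logarithm disappears altogether.

**Theorem 1.3.** *Let $0<\gamma\le 1/2$, and let $C$ be a sufficiently large universal constant.*

1. *If $k\le1+1/(2\gamma)$, $d\ge C\ln(1/\gamma)$ and $m\ge e^{Ck}d$, then every $k$-support voting booster has, on some instance, error $\Omega\big(d\ln(m/d)/(km)\big)$ with probability at least $1/4$.*
2. *If $k>1+1/(2\gamma)$, then some $k$-support voting booster has expected error $O\big(d/(\Delta^2m)\big)$ for all $d,m\ge 1$, where $\Delta=2\gamma-1/(k-1)$. For $k\ge1+1/\gamma$ this is $O(d/(\gamma^2m))$.*

At the optimal sample size for error $\varepsilon$ we have $\gamma^2m/d=\Theta(1/\varepsilon)$. Hence, for small $\gamma$ and $\varepsilon$ and large enough $d$, the number of sub-samples needed for an optimal voting booster is
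$$\Theta\big(\min\{1/\gamma,\ \ln(1/\varepsilon)\}\big).$$
A majority of majorities needs only three (Høgsgaard and Larsen, 2025).

Finally, without sub-sampling, the assumption that the output is a vote can be dropped.

**Theorem 1.4.** *Assume (1) with $k=1$. Let $\mathcal A$ be a booster whose queries all have the full training set as their support, and whose output is an arbitrary classifier. On some instance, $\mathcal A$ has error $\Omega\big(d\ln(\gamma^2m/d)/(\gamma^2m)\big)$ with probability at least $1/4$.*

Section 2 outlines the ideas. Section 3 proves the lower bounds and Section 4 the upper bounds. Both use lemmas that are proved in Section 5.

### 1.1 Preliminaries and Notation

Let $c:\mathcal X\to\{-1,1\}$ be a concept and $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$. As in the formal theorem of Høgsgaard et al. (2023), a *$\gamma$-weak learner* for $c$ is a map $\mathcal W$ from finitely supported distributions $D$ on $\mathcal X$ to $\mathcal H$ such that $h=\mathcal W(D)$ always satisfies
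$$\sum_x D(x)c(x)h(x)\ge2\gamma.\tag{2}$$
In particular, $\mathcal W$ is deterministic and has no memory. An *instance* consists of a data distribution $\mathcal D$, a concept $c$, a class $\mathcal H$ of VC-dimension at most $d$, and such a map $\mathcal W$. We write $S$ both for the $m$ i.i.d. training examples and for the set of points among them.

The *margin* of $f:\mathcal X\to\mathbb R$ at $x$ is $c(x)f(x)$, and its error is $\mathcal L_{\mathcal D}(f)=\Pr_{x\sim\mathcal D}[c(x)f(x)\le0]$. Counting ties as mistakes is harmless. Our constructions against voting boosters use a constant concept, so if ties go to a fixed label, one takes the concept to be the other label. All constants hidden in $O$ and $\Omega$ are universal, and $\lg$ is the binary logarithm.

The upper bounds use the following algorithm, whose inner loop is AdaBoost with a fixed step size.

> **Algorithm 1: Averaged AdaBoost**
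>
> **Input:** a sample $S$, an integer $k$, and a target margin $\theta\in(0,2\gamma)$. Put $\nu=2\gamma-\theta$.
>
> 1. Form $A_1,\dots,A_k$ independently, each by keeping every example independently with probability $1/2$.
> 2. For each such set of points $A$, let $T=\lceil2\nu^{-2}\ln(2|A|)\rceil$. For $t=1,\dots,T$ let $h_t=\mathcal W(D_t)$, where $D_t(x)\propto\exp\big(-\nu\sum_{r<t}c(x)h_r(x)\big)$ on $A$. Put $f_A=\frac1T\sum_th_t$, with $f_\emptyset=0$.
> 3. Return the sign of $\frac1k\sum_jf_{A_j}$.

Each $f_A$ has margin at least $\theta$ on $A$. Indeed, by (2) and Hoeffding's lemma, each round multiplies the total unnormalized weight by at most $\exp(-2\gamma\nu+\nu^2/2)$. Every margin on $A$ is therefore at least $2\gamma-\nu/2-\ln|A|/(\nu T)\ge\theta$.

### Related Work

For majorities of majorities, the number of sub-samples has fallen steadily. Larsen and Ritzert (2022) used about $m^{0.79}$, and Larsen (2023) used logarithmically many. For optimal expected error, Høgsgaard, Larsen and Mathiasen (2024) used five, and Høgsgaard and Larsen (2025) used three. The case $\gamma=1/2$ is realizable PAC learning, where a majority of three consistent hypotheses is optimal (Aden-Ali et al., 2024; Rawal and Zhivotovskiy, 2026). Theorem 1.3 shows that, for a single vote, the analogue of "three" at general $\gamma$ is $\lfloor1/(2\gamma)\rfloor+2$.

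For single votes, da Cunha, Larsen and Ritzert (2025) draw a fresh sub-sample in each round and obtain a bound with one logarithmic factor in $m$. Grønlund et al. (2019) showed that some votes with large margins generalize poorly, which does not constrain what an algorithm outputs. We know of no earlier lower bound above the optimal rate that holds for all voting boosters with $k\ge2$ supports.

We borrow several ideas. From Høgsgaard et al. (2023) we take the coupon collector universe, the negative advantage on unseen points, and the use of Montgomery-Smith's inequality. Random concepts and slightly biased random hypotheses appear in lower bounds for parallel boosting (Karbasi and Larsen, 2024; Lyu, Wu and Yang, 2024). Imitating one distribution by selecting among samples from another is importance resampling (see Chatterjee and Diaconis, 2018; Havasi et al., 2019). Our upper bound uses the random halves and the leave-one-out argument of Hanneke and Shaeiri (2026), see also Montasser (2026), together with a counting idea of Høgsgaard (2026).

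## 2 Proof Overview

Take the all-ones concept and the uniform distribution on about $m/\ell$ points, where $\ell=\ln(\gamma^2m/d)$. Many points are then missing from the sample. We want to force $R\approx d/(k\gamma^2)$ mistakes.

For each support $A$, the weak learner prepares a *menu* of random hypotheses and answers all queries with support $A$ from it. The entries of these hypotheses have mean $\mu=4\gamma$, except on $R$ *target* points outside $A$. There the means are lowered by $b_1,\dots,b_R$. A fixed class of size roughly $\exp(O(\sum_ib_i^2))$ can supply such menus wherever the targets lie. The VC-dimension thus gives us a budget of $\sum_ib_i^2=O(d)$.

Suppose the booster gives total weight $\lambda_j$ to the $j$-th menu, with $\sum_j\lambda_j=1$. Ignoring noise, its margin on the $i$-th target of that menu is $\mu-\lambda_jb_i$. The difficulty is that $b$ is fixed before $\lambda$ is known. Against equal weights we need $b_i\gtrsim k\mu$. If all targets have this strength, we can afford only $d/(k\gamma)^2$ of them, and a booster that trusts a single menu makes only that many mistakes.

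We therefore use all strengths at once, taking $b_i\approx\mu\min\{k,R/i\}$. This costs about $\mu^2kR\approx d$. A menu of weight $\lambda_j\gtrsim1/k$ now causes about $\lambda_jR$ mistakes, so the total is $\Omega(R)$ for every $\lambda$.

The booster could still try to exploit the noise, since it chooses later supports and all weights after seeing hypotheses. We show that it faces a dilemma. If its weight vector is large in a suitable norm, it errs on many ordinary points. If the vector is small, the noise is too weak to repair any set of $R/4$ points. Both statements hold for all weight vectors simultaneously.

The threshold in Theorem 1.3 has a simple source. One sub-sample can contribute margin $-1$ at a point while the other $k-1$ contribute only $2\gamma$ each. It is outvoted exactly when $2\gamma(k-1)>1$. For the upper bounds, we show that the logarithm is entirely due to the single worst run at each test point.

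## 3 Few Sub-Samples are not Enough

We first make the class of algorithms precise. A booster may be randomized. It receives $\mathcal X,d,\gamma$ and the labeled sample.

**Properties 1.**

1. Its only further access to $c$ and $\mathcal H$ is through finitely many adaptive queries to $\mathcal W$. Each query is a distribution supported on a subset of $S$, and each answer is revealed on all of $\mathcal X$.
2. At most $k$ distinct sets occur as supports of its queries.
3. It outputs $f=\sum_iw_ih_i$, where the $h_i$ are answers to its queries and the weights $w_i\in\mathbb R$ may depend on everything it has seen.

A $k$-support booster satisfies the first two properties. A $k$-support voting booster satisfies all three.

**Theorem 3.1.** *There are universal constants $\ell_0,C$ such that the following holds. Assume (1) and $\ell:=\ln(\gamma^2m/d)\ge\ell_0k$. Then every $k$-support voting booster has, on some instance, error $\Omega(d\ell/(k\gamma^2m))$ with probability at least $0.9$.*

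This gives Theorem 1.1 when $\ell\ge\ell_0k$. Otherwise we need only the bound $\Omega(d/(\gamma^2m))$, which follows from Theorem 2 of Larsen and Ritzert (2022). For $2^{-d}<\gamma<1/80$, that theorem provides a class $\mathcal H$ of VC-dimension at most $d$ and a family of concepts, for each of which (2) can always be met in $\mathcal H$. For every $\varepsilon\in(0,1)$, there is a distribution under which any algorithm needs $\Omega(d/(\gamma^2\varepsilon))$ samples to learn all these concepts to error $\varepsilon$ with probability $3/4$, even knowing $\mathcal H$. A booster run with a fixed minimizer of weighted error as its weak learner is such an algorithm.

The proof of Theorem 3.1 uses three lemmas. The first provides unsampled points in every part of the universe.

**Lemma 3.2.** *Let $\ell\ge\ell_0k$ for a sufficiently large constant $\ell_0$, and let $R\ge1$ and $m\ge e^\ell R$. Put $K=100k^2$ and $u=K\lceil4m/(K\ell)\rceil$, and split $[u]$ into $K$ equal regions $X_1,\dots,X_K$. Then $4m/\ell\le u\le8m/\ell$. With probability at least $0.99$, a sample of $m$ uniform points misses at least $R$ points of every region.*

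The second says that a vote which is accurate on random biased hypotheses has small weights.

**Lemma 3.3.** *There is a universal constant $C_0\ge1$ such that the following holds for $0<\mu\le1/C_0$ and $\ell\ge C_0$. Let $z\in\{-1,1\}^n$ have independent entries of mean $\mu$. If $w\in\mathbb R^n$ satisfies $\Pr[\langle w,z\rangle\le0]<e^{-\ell/4}$, then $\sum_iw_i>0$ and $w=w'+w''$ with*
$$\|w'\|_1+\sqrt\ell\,\|w''\|_2\le C_0\mu\sum_iw_i.$$

The third lets us replace the weak learner by an idealized one. Let $\mathcal X=[u]$ have $K=100k^2$ regions. Fix a concept $c$, a number $\mu\in(0,1/2]$, an integer $N\ge1$ and a vector $b\in[0,1]^R$. For $q\in[K]$ and $A\subseteq\mathcal X$, define $\beta_{q,A}:\mathcal X\to[0,1]$ as follows. It equals $b_i$ on the $i$-th point of $X_q\setminus A$, for each $i\le R$ for which this point exists, and it is zero elsewhere.

**The ideal experiment.** Draw $q_1,\dots,q_k$ independently and uniformly from $[K]$. When the booster first uses its $j$-th distinct support $A_j$, put $\beta_j=\beta_{q_j,A_j}$. Then draw fresh vectors $Y_{j,1},\dots,Y_{j,N}\in\{-1,1\}^{\mathcal X}$ with independent entries satisfying
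$$\mathbb E\,Y_{j,i}(x)=\mu-\beta_j(x).$$
The pointwise products $cY_{j,1},\dots,cY_{j,N}$ form the $j$-th *menu*. Every query with support $A_j$ is answered by the first menu item satisfying (2), or by $c$ if there is none. If the booster stops after using fewer than $k$ supports, we draw the remaining menus with $A_j=S$.

**Lemma 3.4.** *Suppose that $\|b\|_2^2\le d/12$ and $KN\le2^{d/8}$. There is a random pair $(\mathcal H,\mathcal W)$, in which always $|\mathcal H|\le2^d$ and $\mathcal W$ is a $\gamma$-weak learner for $c$, with the following property. For every $k$-support booster and every sample, the law of the output under $\mathcal W$ is within total variation distance $0.01$ of its law in the ideal experiment.*

*Proof of Theorem 3.1.*

**Choice of parameters.** Put $B=12C_0+2$ and $a=1/(1536B^2)$. Then choose $\ell_0$, and finally $C$, sufficiently large. Let $K$ and $u$ be as in Lemma 3.2, let $\mathcal D$ be uniform on $[u]$, and let $c\equiv1$. Set
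$$\mu=4\gamma,\qquad N=\lceil\gamma^{-2}\ln(800m)\rceil,\qquad n=kN,$$
$$R=4k\left\lfloor\frac{ad}{(k\gamma)^2}\right\rfloor,\qquad s=R/4,\qquad b_i=B\mu\min\{k,R/i\}\quad(i\in[R]).$$
By (1), we have $b_i\le1$ and $2ad/(k\gamma^2)\le R\le4ad/(k\gamma^2)$. Splitting the sum at $i=R/k$ gives
$$\|b\|_2^2\le2B^2\mu^2kR\le d/12.$$
We also have
$$kR\le me^{-\ell},\qquad eu/s\le e^{2\ell},\qquad n\le s\ell,\qquad KN\le2^{d/8}.\tag{3}$$
The first inequality holds because $me^{-\ell}=d/\gamma^2$, and it lets us apply Lemma 3.2. The second follows from $u/R\le4ke^\ell/(a\ell)\le4e^\ell/a$.

For the third, note that $\ln(800m)=\ell+\ln(800d/\gamma^2)\le\ell\ln(800d/\gamma^2)$. It therefore suffices that $d/\ln(800d/\gamma^2)\ge4k^2/a$. The left side increases with $d$. At $d=Ck^2\ln(1/\gamma)\le\gamma^{-3}$ it is at least $Ck^2/6$, which is enough.

For the fourth, (1) gives $KN\le\gamma^{-4}\ln m\le e^{5d/C}$. Thus Lemma 3.4 applies, and we analyze the ideal experiment.

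**Three good events.** With probability at least $0.98$, every region has $R$ unsampled points and $q_1,\dots,q_k$ are distinct. Fix such a sample and such regions, and fix the booster's coins. Since $A_j\subseteq S$, each $\beta_j$ is supported on exactly $R$ points, which we call its *targets*. Different menus have disjoint targets.

Generate the menus from independent uniform variables $U_{j,i}(x)\in[0,1]$, setting $Y_{j,i}(x)=1$ if and only if $U_{j,i}(x)\le(1+\mu-\beta_j(x))/2$. Define $Z_{j,i}(x)$ from the same variable with threshold $(1+\mu)/2$, and put
$$\xi_{j,i}(x)=Y_{j,i}(x)-\mu+\beta_j(x).$$
We view $Y(x),Z(x),\xi(x)$ as vectors in $\mathbb R^n$. The $Z(x)$ are independent copies of the vector $z$ in Lemma 3.3, and $Y(x)=Z(x)$ unless $x$ is one of the $kR$ targets. Each of the following events has probability at least $0.99$.

*Event $E_1$: for all $j$ and $x$, we have $\frac1N\sum_iZ_{j,i}(x)\ge2\gamma$.*

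By Hoeffding's inequality, this fails with probability at most $ku\,e^{-2\gamma^2N}\le 8m/(800m)^2$.

*Event $E_2$: for all $w\in\mathbb R^n$,*
$$\tfrac1u\,|\{x:\langle w,Z(x)\rangle\le0\}|\ \ge\ \Pr[\langle w,z\rangle\le0]-\tfrac12e^{-\ell/4}.$$

Homogeneous halfspaces in $\mathbb R^n$ have VC-dimension $n$. By uniform convergence, the largest deviation is $O(\sqrt{n/u})$ with probability $0.99$. By (3) we have $n/u\le\ell^2e^{-\ell}$, which is small enough.

*Event $E_3$: for all $T\subseteq[u]$ with $|T|=s$, we have $\|\sum_{x\in T}\xi(x)\|_2\le6s\sqrt\ell$.*

The earlier menus determine $\beta_j$. Conditioned on them, the variables $\xi_{j,i}(x)$ are independent and centered, and each lies in an interval of length $2$. For a fixed $T$ and a fixed unit vector $v$, applying Hoeffding's lemma one menu at a time therefore gives
$$\Pr\Big[\sum_{x\in T}\langle v,\xi(x)\rangle>3s\sqrt\ell\Big]\le e^{-9s\ell/2}.$$
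By (3), there are at most $(eu/s)^s\le e^{2s\ell}$ sets $T$, and the unit sphere has a $1/2$-net of size at most $5^n\le e^{2s\ell}$. The norm of a vector is at most twice its largest inner product with the net. Hence $E_3$ fails with probability at most $e^{-s\ell/2}\le0.01$.

Assume from now on that all three events hold. Since $Y_{j,i}=Z_{j,i}$ on $A_j$, event $E_1$ and averaging over $i$ show that every query is answered from its menu. The output is thus $f(x)=\langle w,Y(x)\rangle$ for some $w\in\mathbb R^n$. We show that every such $f$ makes at least $s$ mistakes.

**Case 1: $\Pr[\langle w,z\rangle\le0]\ge e^{-\ell/4}$.** By $E_2$ and (3), the number of mistakes outside the targets is at least
$$\tfrac u2e^{-\ell/4}-kR\ \ge\ \tfrac{2m}{\ell}e^{-\ell/4}-me^{-\ell}\ \ge\ me^{-\ell}\ \ge\ s.$$

**Case 2: $\Pr[\langle w,z\rangle\le0]<e^{-\ell/4}$.** By Lemma 3.3, we may rescale $w$ by a positive factor so that its entries sum to $1$. Let $w=w'+w''$ be the decomposition from that lemma. By $E_3$ and $\|\xi(x)\|_\infty\le2$, every set $T$ of size $s$ satisfies
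$$\frac1s\sum_{x\in T}\langle w,\xi(x)\rangle\le2\|w'\|_1+6\sqrt\ell\,\|w''\|_2\le6C_0\mu.\tag{4}$$

Put $\lambda_j=\sum_iw_{j,i}$ and $J=\{j:\lambda_j\ge1/(2k)\}$. The $\lambda_j$ may be negative, but they sum to $1$, so $\sum_{j\in J}\lambda_j\ge1/2$. Let $G$ contain, for each $j\in J$, the first $\lfloor R\min\{1,2\lambda_j\}\rfloor$ targets of menu $j$. The number inside the floor is at least $R/k\ge1$, so
$$|G|\ge\frac R2\sum_{j\in J}\min\{1,2\lambda_j\}\ge\frac R2=2s.$$
If $x\in G$ is the $i$-th target of menu $j$, then $\lambda_jb_i=B\mu\min\{\lambda_jk,\lambda_jR/i\}\ge B\mu/2$. As $x$ is a target of no other menu,
$$f(x)=\mu-\lambda_jb_i+\langle w,\xi(x)\rangle\le-6C_0\mu+\langle w,\xi(x)\rangle.$$
By (4), the average of $f$ over any $s$ points of $G$ is at most $0$. Thus fewer than $s$ points of $G$ have $f(x)>0$, and at least $s$ are mistakes.

**Conclusion of the proof.** In the ideal experiment, with probability at least $0.95$,
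$$\mathcal L_{\mathcal D}(f)\ge\frac su\ge\frac a{16}\cdot\frac{d\ell}{k\gamma^2m}.$$
By Lemma 3.4, the same holds with probability at least $0.94$ under the random pair $(\mathcal H,\mathcal W)$. This pair is independent of the sample and the booster's coins, so some fixed outcome of it does at least as well. Its VC-dimension is at most $\lg|\mathcal H|\le d$. ∎

The same lemmas handle arbitrary outputs when every query has full support.

*Proof of Theorem 1.4.* By the result of Larsen and Ritzert quoted above, we may assume $\ell\ge\ell_0$. Use the preceding parameters with $k=1$, but set every $b_i=\mu$, which only decreases $\|b\|_2$. Draw $c$ uniformly from $\{-1,1\}^{[u]}$.

In the ideal experiment, fix the booster's coins, the region $q_1$, and sample points that miss $R$ points of every region. Since $A_1=S$, this fixes the set $F$ of $R$ targets. On $F$, the entries $Y_{1,i}(x)$ are independent uniform signs.

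Now condition on $c$ and $Y$ outside $F$, and on the products $cY_{1,i}$ on $F$. The restriction of $c$ to $F$ remains uniform. With probability at least $0.99$ we have $\frac1N\sum_iY_{1,i}(x)\ge2\gamma$ for all $x\in S$, and this event is determined by the conditioning. When it holds, every answer comes from the menu, so the output is determined as well. The output then errs on at least half of $F$ with probability at least $1/2$.

Applying Lemma 3.4 for each $c$, the error is at least $R/(2u)$ with probability at least $0.98/2-0.01>1/4$. Averaging fixes $(c,\mathcal H,\mathcal W)$. ∎

To reach the exact threshold, we need hypotheses with no noise at all.

*Proof of Theorem 1.3, part 1.* A $1$-support booster is also a $2$-support booster, and $1+1/(2\gamma)\ge2$, so we may assume $k\ge2$. Put $p=2(k-1)$, $R=\lfloor d/10\rfloor$ and $\ell=\ln(m/d)$. Take $u$ and the regions from Lemma 3.2. Let $\mathcal D$ be uniform on $[u]\times\mathbb Z_p$, and let $c\equiv1$. We refer to $\{x\}\times\mathbb Z_p$ as *cluster* $x$.

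For $i\in\mathbb Z_p$ and $F\subseteq[u]$ with $|F|\le R$, define
$$h_{i,F}(x,y)=\begin{cases}1&\text{if }x\notin F\text{ and }y-i\in\{0,\dots,k-1\}\pmod p,\\-1&\text{otherwise.}\end{cases}$$
On any $d$ points, these hypotheses realize at most $p\sum_{r\le R}\binom dr\le\gamma^{-1}(10e)^{d/10}<2^d$ patterns. Their VC-dimension is therefore less than $d$.

Assign to every set $A$ an independent uniform region $\pi(A)$. Let $F(A)$ consist of the first $R$ clusters of that region that are disjoint from $A$, or all such clusters if there are fewer. At each point of $A$, the average of $h_{i,F(A)}$ over $i$ is $(2k-p)/p=1/(k-1)\ge2\gamma$. So for every query with support $A$, some $h_{i,F(A)}$ satisfies (2). The weak learner returns the first one.

The region of a new support is independent of everything seen before it. Hence, with probability at least $0.98$, the booster's supports $A_j$ get distinct regions and all $F_j=F(A_j)$ have size $R$. If fewer than $k$ supports are used, complete $F_1,\dots,F_k$ with sets of $R$ clusters from distinct unused regions.

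For $r\in[R]$, let $G_r$ be the union of the $r$-th clusters of $F_1,\dots,F_k$. A hypothesis $h_{i,F_j}$ sums to $-p$ over one of these clusters and to $2$ over each of the other $k-1$. It therefore sums to zero over $G_r$, and so does every linear combination of the answers.

The output thus makes a mistake in each of the $R$ disjoint sets $G_r$. Its error is at least $R/(up)=\Omega(d\ell/(km))$. Averaging fixes $\pi$. ∎

## 4 The Lower Bounds are Tight

Run Algorithm 1 and draw a test point $x\sim\mathcal D$. Let
$$g_j=\max\{0,\ \theta-c(x)f_{A_j}(x)\}\in[0,1+\theta]$$
be the amount by which run $j$ falls short of the target margin. A mistake at $x$ implies $\sum_jg_j\ge k\theta$. The next lemma shows that only the largest term of this sum carries a logarithm.

**Lemma 4.1.** *For all $t,\sigma>0$, with probabilities taken over the sample, the sub-samples and $x$,*
$$\Pr\Big[\max_jg_j\ge t\Big]=O\left(\frac{kd\operatorname{Ln}(t^2m/d)}{t^2m}\right),\tag{5}$$
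$$\Pr\Big[\sum_jg_j-\max_jg_j\ge k\sigma\Big]=O\left(\frac d{\sigma^2m}\right).\tag{6}$$

*Proof of Theorem 1.2.* Take $\theta=\gamma$. A mistake implies the event in (5) with $t=k\gamma/2$ or the event in (6) with $\sigma=\gamma/2$. Add the two bounds and use $\operatorname{Ln}(k^2y)\le2k+\operatorname{Ln}y$. ∎

*Proof of Theorem 1.3, part 2.* Take $\theta=2\gamma-\Delta/2=1/(k-1)+\Delta/2$. A mistake implies
$$\sum_jg_j-\max_jg_j\ge k\theta-(1+\theta)=(k-1)\Delta/2\ge k\Delta/4.$$
Now apply (6) with $\sigma=\Delta/4$. If $k\ge1+1/\gamma$, then $\Delta\ge\gamma$. ∎

## 5 Proof of Lemmas

We begin with the construction of the weak learner.

*Proof of Lemma 3.4.*

**Construction.** Let $P$ be the law on $\{-1,1\}^{\mathcal X}$ with independent entries of mean $\mu$, and put $M=\lceil2^{d/2}\rceil$. For each $(q,i)\in[K]\times[N]$, independently draw a list of $M$ i.i.d. vectors from $P$. Let $\mathcal H$ consist of $c$ and of the products $cy$ for all listed vectors $y$. Then $|\mathcal H|\le KNM+1\le2^d$.

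For each nonempty $A\subseteq\mathcal X$, draw an independent uniform $\pi(A)\in[K]$. Let $Q_A$ be the product law with means $\mu-\beta_{\pi(A),A}(x)$. Its density $\rho_A=Q_A/P$ is positive everywhere.

For each $i\in[N]$, use fresh randomness to select one vector $y$ from list $(\pi(A),i)$, with probability proportional to $\rho_A(y)$. The $N$ products $cy$ form the menu of $A$. On a distribution with support $A$, the map $\mathcal W$ returns the first menu item satisfying (2), or $c$ if there is none. This is a $\gamma$-weak learner for every outcome of the construction.

**One selection.** Fix $A$ and $\pi(A)$, and drop the subscripts. By independence of the entries,
$$\mathbb E_P\,\rho^2=\prod_x\left(1+\frac{\beta(x)^2}{1-\mu^2}\right)\le e^{2\|b\|_2^2}\le2^{d/4}.$$
Compare selection from a fresh list $y_1,\dots,y_M$ with the following planted process: choose $I\in[M]$ uniformly, draw $y_I$ from $Q$, and draw the other vectors from $P$.

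The planted list has density $\bar\rho=\frac1M\sum_t\rho(y_t)$ with respect to $P^M$. Given this list, the index $I$ has probabilities proportional to $\rho(y_t)$, exactly as in our selection rule. Hence the law of the selected vector is within total variation distance
$$\tfrac12\,\mathbb E_{P^M}|\bar\rho-1|\le\tfrac12\sqrt{2^{d/4}/M}\le\tfrac12\,2^{-d/8}$$
of $Q$.

**Adaptive queries.** Reveal the construction only as the booster needs it. Before support $A_j$ first occurs, its view depends only on the values $\pi(A_1),\dots,\pi(A_{j-1})$, the lists of those regions, and the selections for those supports. So $\pi(A_j)$ is conditionally uniform, and we couple it with $q_j$.

If this region is new, its $N$ lists are fresh. We can then couple the real and ideal menus to agree except with probability $\frac N2 2^{-d/8}$. Over all $k$ supports, the two executions differ with probability at most
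$$\binom k2\frac1K+\frac{kN}2\,2^{-d/8}\le\frac{k^2}{2K}+\frac{k}{2K}\le0.01.\qquad∎$$

*Proof of Lemma 3.3.* For $t\ge1$, define the norm
$$\|w\|_{(t)}=\min\{\|w'\|_1+t\|w''\|_2:\ w=w'+w''\},$$
which is at least $\|w\|_2$. Montgomery-Smith (1990) proved that there is a universal $\kappa\ge1$ such that, for uniform $\sigma\in\{-1,1\}^n$ and all $w$ and $t$,
$$\Pr\big[\langle w,\sigma\rangle\le-\|w\|_{(t)}/\kappa\big]\ge\kappa^{-1}e^{-\kappa t^2}.\tag{7}$$
Take $t=\sqrt{\ell/(8\kappa)}$. For $C_0$ large enough, we have $t\ge1$ and $\sqrt\mu\le1/(8\kappa)$.

Write $z_i=\eta_i+(1-\eta_i)\sigma_i$, where the $\eta_i\in\{0,1\}$ have mean $\mu$ and are independent of each other and of $\sigma$. Let $\eta w$ denote the entrywise product. An optimal decomposition of $w$ gives
$$\mathbb E\|\eta w\|_{(t)}\le\mu\|w'\|_1+t\sqrt\mu\,\|w''\|_2\le\sqrt\mu\,\|w\|_{(t)}.$$
By Markov's inequality and the triangle inequality, $\|w-\eta w\|_{(t)}\ge\|w\|_{(t)}/2$ with probability at least $3/4$. By Chebyshev's inequality, with probability at least $3/4$,
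$$\langle w,\eta\rangle\le\mu\sum_iw_i+2\sqrt\mu\,\|w\|_2\le\mu\sum_iw_i+\frac{\|w\|_{(t)}}{4\kappa}.$$
Condition on an $\eta$ satisfying both bounds, and apply (7) to $w-\eta w$. We obtain
$$\Pr\Big[\langle w,z\rangle\le\mu\sum_iw_i-\frac{\|w\|_{(t)}}{4\kappa}\Big]\ge\frac{e^{-\ell/8}}{2\kappa}\ge e^{-\ell/4}.$$
By the assumption on $w$, the threshold in this event must be positive. Thus $\|w\|_{(t)}<4\kappa\mu\sum_iw_i$, and in particular $\sum_iw_i>0$. The lemma follows from $\|w\|_{(\sqrt\ell)}\le\sqrt{8\kappa}\,\|w\|_{(t)}$. ∎

*Proof of Lemma 3.2.* Since $m\ge e^\ell$ and $\ell$ is large, we have $K\le100\ell^2\le4m/\ell$. This gives the bounds on $u$.

A point is missed with probability $(1-1/u)^m\ge e^{-2m/u}\ge e^{-\ell/2}$. The number of missed points in a region therefore has mean
$$\tau\ge\frac{4e^{\ell/2}}{K\ell}R\ge400KR.$$
Its variance is at most $\tau$, because $(1-2/u)^m\le(1-1/u)^{2m}$. By Chebyshev's inequality, it falls below $\tau/2$ with probability at most $4/\tau\le1/(100K)$. A union bound over the regions finishes the proof. ∎

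*Proof of Lemma 4.1.* By exchangeability, we may fix points $x_0,\dots,x_m$, choose a uniform index $i$, test on $x_i$ and train on the others.

For an index set $I$, let $f_I$ be the function that Algorithm 1 computes on $\{x_r:r\in I\}$. For a uniformly random $I\subseteq\{0,\dots,m\}$, define
$$p_t(i)=\Pr\big[c(x_i)f_I(x_i)\le\theta-t\ \big|\ i\notin I\big]=2\Pr\big[c(x_i)f_I(x_i)\le\theta-t\big].$$
The equality holds because $f_I$ has margin at least $\theta$ on $I$. Given $i$, the count $n_t=|\{j:g_j\ge t\}|$ is binomial with parameters $k$ and $p_t(i)$. It vanishes for $t>2$, so let $t\le2$.

**Counting.** Call a pair $(I,J)$ of index sets *separated* if some $f\in\operatorname{conv}(\mathcal H)\cup\{0\}$ has margin at least $\theta$ on $I$ and at most $\theta-t$ on $J$. Fix an index set $V$, and consider the family of all $J\subseteq V$ for which $(V\setminus J,J)$ is separated.

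Suppose this family shatters a set $T$. Then for every sign vector $\zeta\in\{-1,1\}^T$, some such $f$ satisfies $\zeta_i\big(c(x_i)f(x_i)-\theta+t/2\big)\ge t/2$ for all $i\in T$. Summing over $i$ and averaging over $\zeta$ gives
$$\frac{t|T|}2\le\mathbb E_\zeta\sup_{h\in\mathcal H}\Big|\sum_{i\in T}\zeta_ic(x_i)h(x_i)\Big|=O\big(\sqrt{d|T|}\big),$$
by the standard Rademacher bound for VC classes. The family therefore has VC-dimension at most some positive integer $v=\Theta(d/t^2)$.

Let $U$ be an index set with $|U|\ge v$. Group the separated pairs inside $U$ by their union $V$. Sauer's lemma shows that there are at most $2^{|U|}(e|U|/v)^v$ of them.

For $I'\subseteq U$, let $\phi(I')$ be the largest size of a set $J\subseteq U$ with $(I',J)$ separated. Every subset of such a $J$ also gives a separated pair. Hence $\mathbb E\,2^{\phi(I\cap U)}\le(e|U|/v)^v$. The function $f_I$ has margin at most $\theta-t$ on at most $\phi(I\cap U)$ indices of $U$, so Jensen's inequality yields
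$$\sum_{i\in U}p_t(i)\le2v\lg(e|U|/v).\tag{8}$$

Taking $U=\{0,\dots,m\}$ and a union bound over the $k$ runs proves (5). If $m+1<v$, then (5) is trivial.

Next, apply (8) to the indices of the $r$ largest values of $p_t$. For $r\ge v$, the $r$-th largest value is at most $2(v/r)\lg(er/v)$. Therefore
$$\sum_ip_t(i)^{3/2}\le v+v\int_1^\infty\left(\frac{2\lg(ey)}y\right)^{3/2}dy=O(d/t^2).\tag{9}$$

**Removing the worst run.** For $r\ge0$, put $t_r=2^{r-1}\sigma$ and $y_r=2^{-7r/6}k/10$. Since $n_t$ is non-increasing in $t$,
$$\sum_jg_j-\max_jg_j=\int_0^\infty(n_t-1)_+\,dt\le\frac{k\sigma}2+\sum_{r\ge0}t_r(n_{t_r}-1)_+.$$
Also $\sum_rt_ry_r=\frac{k\sigma}{20}\sum_r2^{-r/6}<k\sigma/2$. So the event in (6) forces $n_{t_r}-1\ge y_r$ for some $r$ with $t_r\le2$.

Given $i$, apply Markov's inequality to $n_{t_r}(n_{t_r}-1)$, whose mean is at most $k^2p_{t_r}(i)^2$. This gives
$$\Pr[n_{t_r}-1\ge y_r\mid i]\le\min\left\{1,\Big(\frac{kp_{t_r}(i)}{y_r}\Big)^2\right\}\le\Big(\frac{kp_{t_r}(i)}{y_r}\Big)^{3/2}=10^{3/2}\,2^{7r/4}\,p_{t_r}(i)^{3/2}.$$
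By (9), the average over $i$ is $O\big(2^{-r/4}d/(\sigma^2m)\big)$. Summing over $r$ proves (6). ∎

## 6 Conclusion

The logarithmic loss found by Høgsgaard, Larsen and Ritzert survives sub-sampling as long as the output is a single vote and there are few sub-samples. Using $k$ of them divides the logarithm by $k$, and neither adaptivity nor a better choice of weights gains more. For fixed $\gamma$, the logarithm can be removed exactly when $k>1+1/(2\gamma)$. A second level of voting thus reduces the number of sub-samples needed for optimality from $\Theta(\min\{1/\gamma,\ln(1/\varepsilon)\})$ to three.

Three questions remain open. We have not determined the exact dependence on $\gamma$ in the window $1/(C\gamma)<k<1+1/\gamma$. We do not know whether the factor $k^2$ in the condition on $d$ is needed. Finally, our bounds count all queried supports, and the trade-off may change if a booster can try many sub-samples and is charged only for those in its final vote.
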